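# Byzantine-Robust Offline Reinforcement Learning without a Quorum

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to learn a policy from the logs of $m$ agents, at most $f$ of which are Byzantine. Different agents may have visited different states. The existing guarantee for this problem writes off every state that has at most $2f$ honest witnesses. We ask whether such a quorum is needed. For backward induction, more than $f$ honest witnesses are needed: whatever robust estimator it uses, one Byzantine agent can cost it half of the optimal value, on instances where loss $1/(m-1)$ is attainable. For general algorithms no quorum is needed. The loss that survives unlimited data is governed by the largest share of the comparator's visits that a single coalition can monopolize. For finite data we introduce one functional of the agent-by-state table of counts, and bound the minimax suboptimality by it from both sides, for every table. The bounds match up to logarithms, one factor of the horizon, and a constant factor in $f$.

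## 1 Introduction

Pooling logs lets a learner assemble a good policy from pieces seen by different agents. Robustness appears to work against this, because a piece seen by few agents may have been invented by them.

Chen, Zhang, Zhang, Wang and Zhu [1] gave the first guarantee for Byzantine-robust offline reinforcement learning (RL). Their algorithm, Byzan-PEVI, aggregates reports separately at each state-action pair. Its bound contains the term $2Hp^{\mathcal G,0}$, where $p^{\mathcal G,0}$ is the expected number of the comparator's visits to pairs logged by at most $2f$ good agents. With 10,000 agents and $f=100$, the bound is vacuous even if each state has 200 honest witnesses with unlimited data.

However, the same $f$ agents are bad at every state. A policy that relies on different agents in different places may be safe even though none of its decisions can be verified. This leads to our question:

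> *Does each state need a quorum of honest witnesses? If not, which property of the agents' joint coverage determines what can be learned?*

Our contributions are as follows.

1. We define the *concealable error* $\Psi_f$ of a table of counts, and design Trimmed-Test, which detects errors above this level.
2. We build on the test an offline algorithm with suboptimality $\tilde O(H\sum_h\Psi_f)$. It needs neither a quorum nor an honest majority. Its guarantee implies a sharper form of the bound in [1], and remains informative with one witness per state.
3. We prove a lower bound in terms of the same functional, for every table.
4. We show that no algorithm that fixes its policy backward in time can attain our guarantee. The optimal algorithm takes exponential time, but a linear program already achieves the separation.

## 2 Related Work

**Byzantine-robust RL.** The closest work is [1], whose offline problem we study. Maity and Mitra [2] give nearly matching bounds for robust federated Q-learning. They also treat partial coverage, under a redundancy condition on the sources of each state-action pair. Kwon et al. [3] study contextual bandits with adversarial users, where the learner chooses the actions. To our knowledge, no earlier guarantee covers logs in which the bad agents can outnumber the honest witnesses of every pair.

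**Robust learning from batches.** This line of work begins with Qiao and Valiant [4]. Ng, Berrett and Yu [5] determine the minimax rate for a scalar Gaussian mean with unequal, independently contaminated batches. In these works all good batches observe the same distribution. Our lower bound uses the mixture attack of [3, 4], with a separate corruption probability for each agent. Trimming in every direction is an idea of Lugosi and Mendelson [6], and $\Psi_f$ is a modulus of continuity in the spirit of [7].

**Offline RL.** Without corruption, collective coverage of one good policy suffices [8]. We use the Bellman-consistent pessimism of Xie et al. [9], with test functions as in [10]. Tran et al. [11] show that robust least-squares value iteration may fail in sparse linear MDPs. Our impossibility result is tabular and covers all backward algorithms.

**Coupled uncertainty.** Dynamic programming is known to fail for robust planning with non-rectangular uncertainty [12]. Our linear program uses the budgeted uncertainty of Bertsimas and Sim [13].

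## 3 Robust Mean Testing from Untruthful Batches

Throughout, $[m]=\mathcal G\cup\mathcal B$ is an unknown partition into good and bad agents. We are given an integer $f\ge1$ with $|\mathcal B|\le f$, and we write $g=|\mathcal G|$.

**Definition 3.1 (Labelled batches).** Each agent reports a list of pairs $(s_i,y_i)\in[S]\times[0,1]$. Given the labels $s_i$ in the good batches, their values $y_i$ are independent. The law of $y_i$ depends only on $s_i$ and has mean $\mu(s_i)$. Bad batches are arbitrary and may depend on the good ones.

A *table* $(n,w)$ consists of a nonnegative matrix $(n_{jx})$ and a probability vector $(w_x)$. The good batches *cover a distribution $d$ with table $(n,w)$* if there are disjoint cells $x\subseteq[S]$ and distributions $\rho_x$ on them such that:

- $d=\sum_xw_x\rho_x$;
- good agent $j$ has exactly $n_{jx}$ labels in cell $x$, and all these labels are independent draws from the respective $\rho_x$.

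Conditionally on the labels, singleton cells always give a table, namely the observed counts. Larger cells describe coverage more coarsely, as a density ratio does. Our algorithms know neither the cells nor $w$. We call $j$ a *witness* of $x$ if $n_{jx}>0$.

**Definition 3.2 (Concealable error).** Let
$$\|u\|_j^2=\sum_xn_{jx}u_x^2,\qquad \phi_f(t)=\min\Big\{\frac tf,\frac{t^2}S\Big\},\qquad I_f(u)=\min_{|B|\le f}\sum_{j\notin B}\phi_f(\|u\|_j),$$
where $j$ ranges over the rows of the table. A vector $u$ with entries in $[0,1]$ is *concealable* if $I_f(u)\le1$. Define
$$\Psi_f(n,w)=\max_{u\text{ concealable}}\langle w,u\rangle,\qquad \theta_f(n,w)=\max_{|B|\le f}\ \sum_{x:\text{ all witnesses of }x\text{ lie in }B}w_x .$$

For a concealable $u$, sorting the rows by the branch of $\phi_f$ splits them into $B,R_1,R_2$ with
$$|B|\le f,\qquad \sum_{j\in R_1}\|u\|_j\le f,\qquad \sum_{j\in R_2}\|u\|_j^2\le S. \tag{1}$$
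These are three ways to hide an error $u$. The agents in $B$ are corrupted outright. The evidence of $R_1$ is cancelled by corrupting a random part of it. The agents in $R_2$ have too little data to locate the error among $S$ states.

Let $n_{\min}$ be the smallest positive entry of $n$. For $c\ge1$,
$$\Psi_f(n/c^2,w)\le c\,\Psi_f(n,w),\qquad \theta_f\le\Psi_f\le\theta_f+\frac{\max\{f,\sqrt S\}}{\sqrt{n_{\min}}}. \tag{2}$$
The first inequality follows by replacing $u$ with $u/c$. The second follows by taking $u$ to be an indicator. The third holds because (1) gives $\|u\|_j\le\max\{f,\sqrt S\}$ for $j\notin B$.

**Algorithm 1 (Trimmed-Test).** The inputs are the batches, a candidate $v\in[0,1]^S$, an integer $q\ge1$, and $\iota\ge\log(m+1)$.

1. For each $u\in\{0,\frac1q,\dots,1\}^S$ and each agent $j$, compute from batch $j$
$$t_j^2=\sum_iu(s_i)^2,\qquad \varphi_j=\phi_f(t_j/\sqrt\iota),\qquad Z_j=\frac{\varphi_j}{t_j^2}\sum_iu(s_i)\big(y_i-v(s_i)\big),$$
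with $Z_j=0$ if $t_j=0$.
2. Compute
$$T(u)=\min_{|B_1|\le f}\ \max_{|B_2|\le f}\sum_{j\notin B_1\cup B_2}\big(Z_j-\varphi_j/2\big).$$
3. Accept $v$ if and only if $T(u)\le5$ for every $u$.

**Theorem 3.3.** Fix $v$. Each of the following holds with probability at least $1-2(q+1)^Se^{-S\iota}$, simultaneously for all possible bad batches.

(a) If $v\ge\mu$ coordinatewise, then $v$ is accepted.

(b) If the good batches cover $d$ with table $(n,w)$ and $\mathbb E_d[\mu-v]>\Psi_f\big(\frac n{1600\iota},w\big)+\frac1q$, then $v$ is rejected.

**Remark 3.4 (Relation to clipping).** Weighted-Clique [1] limits an agent's influence at each state. The weight $\varphi_j/t_j^2$ limits its total influence along a direction $u$. An agent may therefore be the only source for a state, provided it does not dominate the direction being tested.

## 4 Offline Learning in Parallel MDP

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, rewards in $[0,1]$, and a known initial distribution $\mu_1$. Write $H_h=H-h+1$ and $(\mathbb B_hV)(s,a)=\mathbb E[r+V(s')\mid h,s,a]$. A policy $\pi$ has value functions $V_h^\pi$ and $Q_h^\pi$, state distributions $d_h^\pi$, and value $J(\pi)=\mathbb E_{\mu_1}V_1^\pi$. For an unknown deterministic comparator $\tilde\pi$, let
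$$\mathrm{SubOpt}(\hat\pi)=J(\tilde\pi)-J(\hat\pi).$$

**Definition 4.1 (Byzantine offline data).** For each step $h$, each agent reports a list of tuples $(s,a,r,s')$. Given the good agents' pairs $(s,a)$ at step $h$, their outcomes $(r,s')$ are independent draws from the MDP. Bad agents may report any lists of well-formed tuples, after seeing all good data.

The *good table* $(n_h^{\mathcal G},w_h)$ is any table with which the good step-$h$ tuples satisfying $a=\tilde\pi_h(s)$ cover $d_h^{\tilde\pi}$.

This includes the data model of [1]. We do not require independence between steps.

## 5 Byzantine-Robust Offline RL for Every Table

**Algorithm 2 (Byzan-Search).** The inputs are an integer $q\ge1$ and $\delta\in(0,1)$. Set
$$\iota=\log\frac{4HA(Hq+1)^3(m+1)}\delta .$$

1. Consider all deterministic policies $\pi$ and all sequences $V$ with $V_h\in\{0,\frac1q,\dots,H_h\}^S$ and $V_{H+1}=0$.
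2. For each $h$, run Trimmed-Test on the step-$h$ tuples with $a=\pi_h(s)$, using $y=(r+V_{h+1}(s'))/H_h$ and $v=V_h/H_h$.
3. Let $\underline J(\pi)$ be the smallest $\mathbb E_{\mu_1}V_1$ among sequences that pass all $H$ tests, or $0$ if there are none.
4. Return a policy $\hat\pi$ maximizing $\underline J$.

**Theorem 5.1 (Upper bound).** With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le\sum_{h=1}^HH_h\,\Psi_f\Big(\frac{n_h^{\mathcal G}}{1600\iota},w_h\Big)+\frac{2H^2}q .$$
This also holds when the tables are the observed, random counts.

To state optimality, fix integer tables $(n_h,w_h)_{h\le H}$, each with $m$ rows and at most $S/2$ columns. Consider all instances of Definition 4.1 whose good tables are the rows of these tables indexed by $\mathcal G$. Let $\mathfrak R_f$ be the minimax expected suboptimality over these instances. The learner may know the tables.

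**Theorem 5.2 (Lower bound).** Let $1\le k\le f$ and $\Lambda=400\log(10m)\max\{1,\frac k{f-k+1}\}^2$. For every $h$,
$$\mathfrak R_f\ge\frac{H_h}{16}\Psi_k(\Lambda n_h,w_h)\qquad\text{and}\qquad\mathfrak R_f\ge\frac{H_h}8\theta_{2f}(n_h,w_h).$$
The attacks do not need to see the good data.

**Corollary 5.3 (Characterization).** Let $N$ be the sum of all counts. For absolute constants $c,C>0$,
$$\frac c{\sqrt{\log(10m)}}\max_hH_h\Psi_{\lceil f/2\rceil}(n_h,w_h)\ \le\ \mathfrak R_f\ \le\ C\sqrt{\log\big(HAm(N+2)\big)}\sum_hH_h\Psi_{2f}(n_h,w_h).$$
If all counts are multiplied by an integer tending to infinity, every limit point of $\mathfrak R_f$ lies between $\frac18\max_hH_h\theta_{2f}(n_h,w_h)$ and $\sum_hH_h\theta_{2f}(n_h,w_h)$.

The limiting loss is thus determined with no logarithms and no slack in $f$. The quantity $p^{\mathcal G,0}$ allows a different coalition at each state, whereas $\theta_{2f}$ allows one coalition for all states.

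**Corollary 5.4 (Two explicit cases).**

(a) Suppose that at some step the comparator is uniform on the $S$ states. Suppose each state has $r$ good witnesses, all positive counts are equal, and each good row sums to $K$. Then the good table satisfies
$$\Psi_f\le\theta_f+r\Big(\sqrt{\frac S{gK}}+\frac f{g\sqrt K}\Big),\qquad\theta_f\le\frac fg.$$
If every $r$-subset of $\mathcal G$ occurs equally often as a witness set, then $\theta_f\le(f/g)^r$.

(b) In the setting of [1], good agent $j$ has $K_j$ tuples per step. Let $\beta=\kappa\kappa_{\rm even}/\sum_{j\in\mathcal G}K_j$, where $\kappa,\kappa_{\rm even}$ are the coverage coefficients of [1], recalled in Appendix D. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le Hp^{\mathcal G,0}+80H^2\sqrt{\iota\beta}\,\Big(\sqrt S+\frac f{\sqrt g}\Big)+\frac{2H^2}q .$$

**Remark 5.5 (Comparison).** For $f<m/3$, the bound of [1] is $2Hp^{\mathcal G,0}+\tilde O\big(H^2\sqrt{\beta S}(1+f/\sqrt m)\big)$. Part (b) removes $\sqrt S$ from its corruption term. In part (a), that bound is vacuous for every $r\le2f$, while the limiting loss can be exponentially small in $r$.

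## 6 The Price of Backward Induction

Call an algorithm *backward* if $\hat\pi_h$ is a possibly randomized function of the data from steps $h,\dots,H$ alone. Byzan-PEVI is backward. So is value iteration with any other bonus or robust estimator, including one that treats all states of a step jointly.

**Theorem 6.1 (Impossibility).** Let $1\le r\le f$, $m\ge2f+1$ and $K\ge1$. There is a family of instances with $H=A=2$, $S\le m^{2r}$ and $J(\tilde\pi)=1$ with the following properties.

- Every pair visited by $\tilde\pi$ has at least $r$ good witnesses, each with $K$ samples of it.
- Every backward algorithm has expected suboptimality at least $1/2$ on some instance.
- On every instance, with probability at least $1-\delta$, Byzan-Search with $q=K$ has suboptimality at most
$$\Big(\frac f{m-f}\Big)^r+\tilde O\Big(\frac{f+\sqrt S}{\sqrt K}\Big).$$

To spread its reliance over many agents, a policy must know which states it will visit. Only the earlier steps reveal this.

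The separation can be achieved in polynomial time. Let $\hat r_j$ and $\hat P_j$ be agent $j$'s empirical reward and transition law at $(h,s,a)$, based on $N_j(h,s,a)$ samples. Set
$$\epsilon_j(h,s,a)=\min\Big\{1,\sqrt{S\iota/N_j(h,s,a)}\Big\},$$
with $\iota$ as in Algorithm 2 for $q=1$. If there are no samples, take $\hat r_j=0$, any $\hat P_j$, and $\epsilon_j=1$.

**Algorithm 3 (Byzan-LP).**

1. Form an MDP $\hat M$ in which action $(a,j)$ has transition law $\hat P_j$.
2. For an occupancy measure $\hat d$ of $\hat M$, let $\mathrm{load}_j=\sum_{h,s,a}\hat d_h(s,a,j)$. Maximize
$$F(\hat d)=\sum_{h,s,a,j}\hat d_h(s,a,j)\,(\hat r_j-H\epsilon_j)(h,s,a)-H\max_{|B|\le f}\sum_{j\in B}\mathrm{load}_j .$$
3. Return the corresponding randomized Markov policy, forgetting $j$.

This is a linear program of polynomial size, since the last maximum equals $\min_{z\ge0}\{fz+\sum_j(\mathrm{load}_j-z)^+\}$.

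**Theorem 6.2.** With probability at least $1-\delta$, the following holds for all choices of distributions $\omega_h(\cdot\mid s)$ on $\mathcal G$. If $s_h\sim d_h^{\tilde\pi}$ and $j_h\sim\omega_h(\cdot\mid s_h)$, then Byzan-LP satisfies
$$\mathrm{SubOpt}(\hat\pi)\le H\max_{|B|\le f}\sum_h\Pr(j_h\in B)+5H^2\sum_h\mathbb E\,\epsilon_{j_h}\big(h,s_h,\tilde\pi_h(s_h)\big).$$

On the instances of Theorem 6.1, choosing a uniformly random good witness gives the bound $4f/(m-f)+\tilde O(\sqrt{S/K})$.

## 7 Conclusion

Backward induction needs a quorum at each state, but Byzantine-robust offline learning does not. What can be learned is governed by the concealable error of the whole table. Our finite-sample bounds leave logarithms, a factor $H$, and a constant factor in $f$. The last can matter for tables on which $\Psi_f$ jumps as $f$ grows. It is also open how closely a polynomial-time algorithm can approach $\Psi_f$.

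## Appendix A. Proof of Theorem 3.3

We first show that the noise stays small after any $f$ good agents are removed.

**Lemma A.1.** Let $(\zeta_j)_{j\in\mathcal G}$ be independent, centered and sub-Gaussian, with variance proxies
$$\sigma_j^2\le\min\Big\{\frac1{f^2\iota},\frac{\varphi_j}{S\iota}\Big\},$$
where the $\varphi_j\ge0$ are constants. With probability at least $1-2e^{-S\iota}$,
$$\sum_{j\in\mathcal G\setminus B}\zeta_j\le\frac14\sum_{j\in\mathcal G\setminus B}\varphi_j+5\qquad\text{for all }|B|\le f.$$

*Proof.* We may assume $B\subseteq\mathcal G$. There are at most $(m+1)^f\le e^{f\iota}$ such sets. For a fixed $C\subseteq\mathcal G$, Chernoff's bound with parameter $S\iota/2$ gives
$$\Pr\Big(\sum_{C}\zeta_j>\frac{S\iota}4\sum_C\sigma_j^2+z\Big)\le e^{-S\iota z/2}. \tag{3}$$
Moreover, $\frac{S\iota}4\sigma_j^2\le\min\{\frac{\varphi_j}4,\frac S{4f^2}\}$.

If $f\le S$, apply (3) with $z=4$ to every $C=\mathcal G\setminus B$. The total failure probability is at most $e^{f\iota-2S\iota}\le e^{-S\iota}$.

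If $f>S$, apply (3) once, with $C=\mathcal G$ and $z=2$. Each sum $\sum_B\zeta_j$ has variance proxy at most $1/(f\iota)$, so it is below $-2$ with probability at most $e^{-2f\iota}$. Outside an event of probability $e^{-S\iota}+e^{-f\iota}$, every $B$ therefore satisfies
$$\sum_{\mathcal G\setminus B}\zeta_j=\sum_{\mathcal G}\zeta_j-\sum_B\zeta_j\le\frac14\sum_{\mathcal G\setminus B}\varphi_j+\frac S{4f}+4.\qquad\blacksquare$$

For $t_j>0$, put $\lambda_j=\varphi_j/t_j^2=\min\{1/(f\sqrt\iota\,t_j),\,1/(S\iota)\}$. The $i$-th summand of $Z_j$ has absolute value at most $\lambda_ju(s_i)$. Suppose the numbers $u(s_i)$ are fixed and the summands are independent. Hoeffding's lemma then shows that $\zeta_j=Z_j-\mathbb EZ_j$ has variance proxy $\lambda_j^2t_j^2=\lambda_j\varphi_j$. This satisfies the condition of Lemma A.1.

**Part (a).** Condition on the good labels and fix $u$. Since $v\ge\mu$, we have $\mathbb EZ_j\le0$ for good $j$. Take $B_1=\mathcal B$. On the event of Lemma A.1,
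$$T(u)\le\max_{|B_2|\le f}\sum_{\mathcal G\setminus B_2}(\zeta_j-\varphi_j/2)\le5.$$
A union bound over the $(q+1)^S$ directions proves (a).

**Part (b).** Let $e_x=\mathbb E_{\rho_x}[\mu-v]$ and $u_x=\lfloor qe_x^+\rfloor/q$. Consider the direction equal to $u_x$ on each cell $x$ and to zero elsewhere. For good $j$, the number $t_j=\|u\|_j$ is deterministic, the summands from the cells are independent, and
$$\mathbb EZ_j=\lambda_j\sum_xn_{jx}u_xe_x\ge\lambda_jt_j^2=\varphi_j .$$

By hypothesis, $\langle w,u\rangle>\Psi_f(n/(1600\iota),w)$. Hence $I_f(u/(40\sqrt\iota))>1$ for the table $n$. Since $\phi_f(40t)\ge40\phi_f(t)$, it follows that $\sum_{\mathcal G\setminus B}\varphi_j>40$ for every $|B|\le f$.

Apply Lemma A.1 to $-\zeta_j$ and take $B_2=\mathcal B$. This gives
$$T(u)\ge\min_{|B_1|\le f}\sum_{\mathcal G\setminus B_1}(\zeta_j+\varphi_j/2)\ge\min_{|B_1|\le f}\frac14\sum_{\mathcal G\setminus B_1}\varphi_j-5>5.\qquad\blacksquare$$

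## Appendix B. Proof of Theorem 5.1

**The good event.** At each step there are at most $A^S(Hq+1)^{2S}$ triples $(\pi_h,V_h,V_{h+1})$. Apply Theorem 3.3(a) to all of them. Apply Theorem 3.3(b), with $d=d_h^{\tilde\pi}$, to those with $\pi_h=\tilde\pi_h$. The total failure probability is at most
$$4H\big(A(Hq+1)^3e^{-\iota}\big)^S\le\delta .$$
The events for step $h$ involve only the good data of that step. For random counts, we may therefore condition on the pairs $(s,a)$ separately at each step.

**Pessimism.** Fix $\pi$. Starting from $\bar V_{H+1}=0$, define $\bar V_h(s)$ by rounding $(\mathbb B_h\bar V_{h+1})(s,\pi_h(s))$ up to a multiple of $1/q$. This sequence lies in the grid, passes every test by (a), and satisfies $\bar V_1\le V_1^\pi+H/q$. Thus $\underline J(\pi)\le J(\pi)+H/q$.

**The comparator.** Let $V$ attain $\underline J(\tilde\pi)$. By telescoping and then (b),
$$J(\tilde\pi)-\underline J(\tilde\pi)=\sum_h\mathbb E_{d_h^{\tilde\pi}}\big[(\mathbb B_hV_{h+1})(s,\tilde\pi_h(s))-V_h(s)\big]\le\sum_hH_h\Big(\Psi_f\Big(\frac{n_h^{\mathcal G}}{1600\iota},w_h\Big)+\frac1q\Big).$$
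The theorem follows from $J(\hat\pi)+H/q\ge\underline J(\hat\pi)\ge\underline J(\tilde\pi)$. $\blacksquare$

## Appendix C. Proof of Theorem 5.2

Fix $h$, and write $(n,w)=(n_h,w_h)$ and $L=\log(10m)$. Let $u$ attain $\Psi_k(\Lambda n,w)$, and put $t_j^2=\sum_xn_{jx}u_x^2$. By (1), the agents split into $B,R_1,R_2$ with
$$|B|\le k,\qquad\sum_{R_1}t_j\le k/\sqrt\Lambda,\qquad\sum_{R_2}t_j^2\le S/\Lambda .$$
We hide one sign at each state of step $h$. The attack removes the evidence held by $B\cup R_1$, and $R_2$ has too little data to recover the signs.

**The MDPs.** Let $N_x=\sum_{j\in R_2}n_{jx}$. At step $h$, cell $x$ consists of
$$\ell_x=\max\{1,\lceil\Lambda u_x^2N_x/2\rceil\}$$
states, each reached with probability $w_x/\ell_x$. There are at most $S/2+S/2$ such states. At each earlier step $h'$ there is one state per cell, drawn from $w_{h'}$ regardless of the past, and the reward is zero.

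The actions are $\pm1$, and any further actions are copies of $+1$. Each step-$h$ state $s$ carries a sign $\tau_s$. Playing $a$ at $s\in x$ produces $z\in\{\pm1\}$ with mean $a\tau_su_x/2$.

- If $h=H$, the reward is $\mathbf 1\{z=1\}$.
- If $h<H$, the reward at step $h$ is zero. At each later step $h'$ the state is $(x',z)$ with a fresh $x'\sim w_{h'}$. This state belongs to cell $x'$ and pays $\mathbf 1\{z=1\}$.

In both cases, $z=1$ is worth $G=\max\{1,H-h\}\ge H_h/2$.

The comparator plays $\tau_s$ at step $h$ and $+1$ elsewhere. Therefore
$$\mathrm{SubOpt}(\hat\pi)=\frac G2\sum_x\sum_{s\in x}\frac{w_xu_x}{\ell_x}\,\hat\pi_h(-\tau_s\mid s)\in[0,M],\qquad M=\frac G2\langle w,u\rangle. \tag{4}$$

**The honest data.** At step $h$, agent $j$ draws $n_{jx}$ uniform states from each cell $x$ and logs both actions at each draw. At the other steps, all agents honestly log the comparator's action as their rows prescribe.

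The comparator's state distributions do not depend on $\tau$. So only the step-$h$ observations $(s_i,a_i,z_i)$ carry information about $\tau$. Let $P_{j,\tau}$ be their law for an honest agent $j$, and let $P_{j,0}$ be the law with fair signs $z_i$.

**The attack.** Set $c_j=1$ on $B$, $c_j=\min\{1,2t_j\sqrt L\}$ on $R_1$, and $c_j=0$ on $R_2$. Make each agent bad independently with probability $c_j$. The expected number of bad agents in $R_1$ is at most
$$2k\sqrt{L/\Lambda}\le(f-k+1)/10.$$
By Markov's inequality, $\Pr(|\mathcal B|>f)\le1/10$.

Let $j\in B\cup R_1$. If $c_j=1$, the agent reports a sample from $P_{j,0}$. If $c_j=0$, then $P_{j,\tau}=P_{j,0}$ already. Otherwise, writing $x_i$ for the cell of $s_i$,
$$\log\frac{dP_{j,\tau}}{dP_{j,0}}\le Y_j:=\sum_i\tau_{s_i}a_iz_iu_{x_i}/2 .$$
Under $P_{j,\tau}$, the variable $Y_j$ has mean $t_j^2/2$. Hoeffding's inequality gives
$$\Pr\big(Y_j>t_j^2/2+t_j\sqrt L\big)\le e^{-L}.$$
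We also have $t_j^2/2+t_j\sqrt L\le c_j$ and $(1-c_j)e^{c_j}\le1$. Hence the measure $((1-c_j)P_{j,\tau}-P_{j,0})^+$ has mass $\varepsilon_j\le e^{-L}$.

When bad, agent $j$ reports a sample from the distribution $F_j$ proportional to $(P_{j,0}-(1-c_j)P_{j,\tau})^+$. That measure has mass $c_j+\varepsilon_j$, so pointwise
$$(1-c_j)P_{j,\tau}+c_jF_j\le\max\{P_{j,0},(1-c_j)P_{j,\tau}\}.$$
The law of the agent's report is thus within $\varepsilon_j$ of $P_{j,0}$ in total variation. Consequently, the whole data set is within $me^{-L}=1/10$ of an *ideal experiment*, in which every $j\in B\cup R_1$ reports from $P_{j,0}$.

**The remaining information.** Draw $\tau$ uniformly. In the ideal experiment, flipping $\tau_s$ for $s\in x$ affects $2N_x/\ell_x$ observations in expectation. Each contributes KL divergence
$$\frac{u_x}2\log\frac{1+u_x/2}{1-u_x/2}\le u_x^2.$$
The total is at most $4/\Lambda\le1/100$. By Pinsker's inequality, any guess of $\tau_s$ is wrong with probability at least $0.46$. By (4), the expected loss in the ideal experiment is at least $0.46M$.

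Returning to the real experiment costs at most $M/10$. Discarding the event $|\mathcal B|>f$ costs at most another $M/10$. Some admissible pair $(\tau,\mathcal B)$ therefore has expected loss at least $M/4\ge H_h\langle w,u\rangle/16$.

**The second bound.** Let $B_+\cup B_-$ attain $\theta_{2f}(n,w)$, where the two sets are disjoint and each has size at most $f$. Let $u$ be the indicator of the cells with no witness outside this union. Use the MDPs above with $\ell_x=1$, and only the sign vectors $\tau\equiv+1$ and $\tau\equiv-1$.

Agents in $B_+$ always report data from the first MDP, and agents in $B_-$ from the second. In either MDP at most $f$ agents are bad. No other agent has samples where the MDPs differ, so the two data laws coincide. By (4), the two expected losses sum to $M$. One of them is at least $M/2\ge H_h\theta_{2f}/8$. $\blacksquare$

## Appendix D. Proofs of the Corollaries

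**Proof of Corollary 5.3.** For the lower bound, take $k=\lceil f/2\rceil$ in Theorem 5.2. Then $\Lambda=400\log(10m)$, and (2) applies.

For the upper bound, adding $\mathcal B$ to the deleted rows and using $\phi_{2f}\le\phi_f$ shows that $\Psi_f(n^{\mathcal G},w)\le\Psi_{2f}(n,w)$. Theorem 5.1 then gives
$$\mathfrak R_f\le\sum_hH_h\Psi_{2f}\Big(\frac{n_h}{1600\iota},w_h\Big)+\frac{2H^2}q+H\delta. \tag{5}$$
Take $q=N+1$ and $\delta=1/(N+2)$, and use (2). The constant vector $(N+1)^{-1/2}$ is concealable and $\sum_hH_h\ge H^2/2$, so the last two terms are absorbed.

For the limit, keep $q$ and $\delta$ fixed in (5) and apply the last inequality of (2). Then let $q\to\infty$ and $\delta\to0$. The lower limit is the second bound of Theorem 5.2. $\blacksquare$

The next lemma bounds $\Psi_f$ by sharing each cell among its witnesses.

**Lemma D.1.** Let $a_{jx}\ge0$ vanish whenever $n_{jx}=0$, and put $b_j^2=\sum_{x:n_{jx}>0}w_x^2a_{jx}^2/n_{jx}$. Then
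$$\Psi_f(n,w)\le\max_{|B|\le f}\sum_xw_x\Big(1-\sum_{j\notin B}a_{jx}\Big)^++f\|b\|_\infty+\sqrt S\,\|b\|_2 .$$

*Proof.* Let $u$ be concealable, with $B,R_1,R_2$ as in (1). Since $0\le u_x\le1$,
$$u_x\le\Big(1-\sum_{j\notin B}a_{jx}\Big)^++\sum_{j\notin B}a_{jx}u_x.$$
Cauchy–Schwarz gives $\sum_xw_xa_{jx}u_x\le b_j\|u\|_j$. By (1), these terms sum to at most $f\|b\|_\infty$ over $R_1$, and to at most $\sqrt S\|b\|_2$ over $R_2$. $\blacksquare$

**Proof of Corollary 5.4(a).** Take $a_{js}=1$ for every witness. The first term of Lemma D.1 is then $\theta_f$. Each good agent witnesses $rS/g$ states with $gK/(rS)$ samples each, so $b_j=r/(g\sqrt K)$.

A set of $f$ agents has at most $frS/g$ agent-state incidences, and monopolizing a state takes $r$ of them. Hence $\theta_f\le f/g$. If all witness sets occur equally often and $f\le g$, then $\theta_f=\binom fr/\binom gr\le(f/g)^r$. For $f>g$ the claim is trivial. $\blacksquare$

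**Proof of Corollary 5.4(b).** At a given step, let $c_1(s)$ and $c_2(s)$ be the $(f+1)$-th and $(2f+1)$-th largest good counts at $(s,\tilde\pi_h(s))$. Let $N(s)$ be the sum of the good counts. Let $\tilde n_{js}=\min\{n_{js},c_2(s)\}$ and $\tilde N(s)=\sum_{j\in\mathcal G}\tilde n_{js}$. We read the clipping in [1] as a minimum, as in their algorithm. Their coefficients are
$$p^{\mathcal G,0}=\sum_hd_h^{\tilde\pi}(\{c_2=0\}),\qquad\kappa=\max\frac{d_h^{\tilde\pi}(s)\sum_{\mathcal G}K_j}{N(s)},\qquad\kappa_{\rm even}=\max\frac{N(s)\,g\,c_1(s)}{\tilde N(s)^2},$$
with maxima over the pairs $(h,s)$ having $c_2(s)>0$. For such pairs, $w_sc_1(s)/\tilde N(s)^2\le\beta/g$.

Take $a_{js}=2\tilde n_{js}/\tilde N(s)$ when $c_2(s)>0$, and zero otherwise. Since $\tilde N(s)\ge(2f+1)c_2(s)$, we have $\sum_{j\notin B}a_{js}\ge1$ whenever $c_2(s)>0$ and $|B|\le f$. Also,
$$b_j^2\le4\sum_{s:c_2(s)>0}\frac{w_s^2c_1(s)}{\tilde N(s)^2}\le\frac{4\beta}g.$$
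Dividing the counts by $1600\iota$ multiplies $b$ by $40\sqrt\iota$. Lemma D.1 and Theorem 5.1 finish the proof. $\blacksquare$

## Appendix E. Proof of Theorem 6.1

**The instances.** The states at step 2 are the unordered pairs $\{C,C'\}$ of disjoint $r$-subsets of $[m]$. The two actions at such a state are named $C$ and $C'$. There is one instance for each $\mathcal B$ of size $f$.

- At step 1 there is one state, with reward zero. Both actions lead to a uniformly random pair $\{C,C'\}$ with $C\subseteq\mathcal G$ and $C'\subseteq\mathcal B$.
- At step 2, an action pays $0$ if its set is contained in $\mathcal B$, and $1$ otherwise.

The comparator chooses the set contained in $\mathcal G$, so $J(\tilde\pi)=1$.

At step 1, every agent honestly logs each action $K$ times. At every step-2 state and for each of its actions $C$, every member of $C$ reports $K$ samples with reward $1$ and a fixed terminal state. Good agents are truthful, because a set containing a good agent pays $1$.

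**Backward algorithms.** The step-2 data are the same in all instances. Draw $\mathcal B$ uniformly. A backward algorithm's $\hat\pi_2$ is then independent of the pair formed by $\mathcal B$ and the state reached in a fresh episode. Given that this state is $\{C,C'\}$, symmetry makes each of the two sets equally likely to be the one contained in $\mathcal B$. Hence $\mathbb EJ(\hat\pi)=1/2$.

**Byzan-Search.** The good table at step 1 has $\theta_f=0$, because $g>f$. At step 2, the good witnesses of the comparator's action form a uniform $r$-subset of $\mathcal G$. Thus $\theta_f=\binom fr/\binom gr\le(f/g)^r$. All positive counts equal $K$, so Theorem 5.1 and (2) give the claim. $\blacksquare$

## Appendix F. Proof of Theorem 6.2

**The good event.** Apply Hoeffding's inequality to the reward and to each subset of next states. For all good $j$ and all $(h,s,a)$, the error of $\hat r_j$ and the total variation error of $\hat P_j$ are at most $\epsilon_j$, except with probability at most
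$$mSAH(2^S+2)e^{-2S\iota}\le\delta.$$

**Pessimism.** Let $\hat d$ be any occupancy measure of $\hat M$, and let $\pi$ be the policy obtained from it by forgetting $j$. Telescoping gives
$$\sum\hat d\,\hat r_j-J(\pi)=\sum_{h,s,a,j}\hat d_h(s,a,j)\big(\hat r_j+\hat P_jV_{h+1}^\pi-Q_h^\pi\big)(s,a).$$
The bracket is at most $H\epsilon_j$ for good $j$, and at most $H$ for bad $j$. Since $|\mathcal B|\le f$, we obtain $F(\hat d)\le J(\pi)$.

**The comparator.** Let $\hat d'$ be the occupancy measure in $\hat M$ of the policy that plays $(\tilde\pi_h(s),j)$ with $j\sim\omega_h(\cdot\mid s)$. Put
$$\bar\epsilon=\sum_h\mathbb E\,\epsilon_{j_h}(h,s_h,\tilde\pi_h(s_h)).$$
Coupling step by step shows that the laws of $(s_h,j_h)_{h\le H}$ in $\hat M$ and in the true MDP are within $\bar\epsilon$ in total variation.

For a fixed $B$, use the per-step payoff $\hat r_j-H\epsilon_j-H\mathbf 1\{j\in B\}$. Its sum over an episode lies in an interval of length at most $3H^2$. Under the true transitions, the expected sum is at least
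$$J(\tilde\pi)-(H+1)\bar\epsilon-H\sum_h\Pr(j_h\in B).$$
Passing to $\hat M$ loses at most $3H^2\bar\epsilon$. Minimizing over $B$ gives
$$F(\hat d')\ge J(\tilde\pi)-5H^2\bar\epsilon-H\max_{|B|\le f}\sum_h\Pr(j_h\in B).$$
The theorem follows from $J(\hat\pi)\ge\max F\ge F(\hat d')$. $\blacksquare$
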